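# The Minimax Risk of Cost-sensitive Classification for Every Distribution of Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamalaruban (2018) proved a minimax lower bound for binary classification over a VC class with one fixed misclassification cost $c$. We strengthen this bound, extend it to an arbitrary measure $\omega$ on the costs, and prove upper bounds that match it when no margin is imposed. The main contributions are:

- A lower bound for every VC class, cost measure and margin, in terms of *shattered chains*. For a single cost it gains a factor of up to $1/\min(c,1-c)$.
- An algorithm, independent of $\omega$, that attains the zero-margin bound up to a polylogarithmic factor for every VC class and every $\omega$.
- The worst-case rate over classes of VC dimension $V$, up to absolute constants, for every $\omega$. Halfspaces and boxes have this rate. When all level sets of the class probability lie in the class, one probability estimate attains it for all $\omega$ at once.

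## 1 Introduction

In cost-sensitive binary classification a false positive costs $c$ and a false negative costs $\bar c:=1-c$. Put $c_*:=c\wedge\bar c$. Consider a class of VC dimension $V\ge2$ that contains the Bayes classifier, a sample of size $n\ge V$, and a margin $h\le c_*$. Kamalaruban (2018, Chapter 3; see also Kamalaruban and Williamson, 2018) showed that the minimax regret is at least a constant times

$$c_*\cdot\min\Big\{\sqrt{\frac{c_*V}{n}},\ \frac{c_*V}{nh}\Big\}.\tag{1}$$

This extends the bound of Massart and Nédélec (2006) for $c=1/2$.

The cost is often fixed only after training. It is then natural to average the regret against a measure $\omega$ on the costs. A point mass gives back the problem above, and other measures give the square loss, the log loss and the other proper losses. The VC dimension no longer determines the hardness. We introduce a combinatorial quantity $\Psi$ that does, and a quantity $\Phi_\omega(V/n)\ge\Psi$ that involves the class only through $V$. We prove

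$$\tfrac1{32}\Psi\ \le\ \text{minimax regret}\ \le\ C\min\{\Psi\log^8(en),\ \Phi_\omega(V/n)\}.$$

The lower bound has a version for every margin, which implies (1) and removes its leading factor $c_*$ when $n\ge V/c_*$. The upper bounds are matched at $h=0$. We do not determine the rate for general $\omega$ when $h>0$.

**Earlier work.** For $c=1/2$, class-dependent rates under a margin were studied by Zhivotovskiy and Hanneke (2018). Aghbalou, Portier and Sabourin (2023) give upper bounds for a single class-balanced risk. Functions whose level sets form a VC class are called VC-major, and Giné and Koltchinskii (2006) bound their entropy, with logarithmic factors. The basic example is isotonic regression, where the square loss rate is $n^{-2/3}$ (Zhang, 2002) and one fit minimizes all empirical proper losses (Brümmer and du Preez, 2013).

Okoroafor, Kleinberg and Kim (2025) and Gibbs and Tibshirani (2025) obtain one predictor with excess risk $\tilde O(\sqrt{V/n})$ for all bounded proper losses. Liu, Luo and Ratliff (2026) obtain online regret $\tilde O(T^{1/3})$ for all mixable proper losses against a finite class. These works do not assume that the model is correct. We keep that assumption from (1), and obtain the optimal rate of each individual loss, bounded or not.

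**Outline.** Section 2 sets up the problem. Section 3 proves the lower and upper bounds, and Section 4 constructs the single probability estimate. Section 5 computes examples and Section 6 concludes. One empirical process lemma is proved in the Appendix.

## 2 Preliminaries and Background

**Notation.** The relations $\lesssim$ and $\asymp$ hide absolute constants. Labels lie in $\{0,1\}$, and a classifier is identified with the set on which it predicts $1$. Throughout, $\mathcal F$ is a class of subsets of $\mathcal X$ with VC dimension $V\ge2$, and $n\ge V$. We put
$$t:=V/n,\qquad \tau:=\sqrt t,\qquad L:=\log(en).$$
We make the usual measurability assumptions on suprema over $\mathcal F$, and assume that empirical minimizers are chosen measurably in the cost and the sample. Both are automatic for countable $\mathcal F$.

**Cost-sensitive Binary Classification.** A parameter $\theta=(M,\eta)$ consists of the law $M$ of $X$ and the class probability $\eta(x)=\mathbb P[Y=1\mid X=x]$. The Bayes classifier at cost $c$ is $A_c^\star=\{\eta\ge c\}$. The regret of a set $A$ is (Scott, 2012)
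$$\Delta_c(A)=\int_{A\triangle A_c^\star}|\eta-c|\,dM .$$
We call $c$ *well specified* if $A_c^\star$ equals a member of $\mathcal F$ up to an $M$-null set.

**Cost Measures and Proper Losses.** A *cost measure* is a Borel measure $\omega$ on $(0,1)$ with $0<\int c\bar c\,d\omega<\infty$. An action is a jointly measurable family $(A_c)$ of sets, and its regret is $\Delta_\omega:=\int\Delta_c(A_c)\,d\omega(c)$.

A *score* $q:\mathcal X\to[0,1]$ gives the action $A_c=\{q\ge c\}$. Then $\Delta_\omega(q)$ is the excess risk of $q$ under the proper loss with weight $\omega$ (Schervish, 1989; Reid and Williamson, 2011). Up to scaling, the densities $1$, $(c\bar c)^{-1}$ and $(c\bar c)^{-3/2}$ give the square, log and boosting losses.

**Minimax Risk.** Let $\Theta_{\omega,h}$ be the set of $\theta$ such that $\omega$-almost every $c$ is well specified and satisfies $|\eta(X)-c|\ge h$ almost surely. Define
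$$\underline{\mathcal R}^\star_n(\omega,h):=\inf\ \sup_{\theta\in\Theta_{\omega,h}}\mathbb E\,\Delta_\omega .$$
The infimum is over all randomized algorithms that use $n$ independent examples. Their output need not lie in $\mathcal F$, so our lower bounds also cover algorithms whose output does.

**Shattered Chains.** Nonempty disjoint finite sets $S_1,\dots,S_K$ with union $S$ form a *shattered chain* if, for every $k$ and every $T\subseteq S_k$, some $A\in\mathcal F$ satisfies
$$A\cap S=T\cup S_{k+1}\cup\dots\cup S_K .$$
A chain with one block is a shattered set. Deleting points from a chain, and dropping empty blocks, leaves a chain.

For $0\le a<b\le1$ let
$$\mathrm{He}^2(a,b):=(\sqrt a-\sqrt b)^2+(\sqrt{\bar a}-\sqrt{\bar b})^2,\qquad J(a,b):=\int_{(a,b)}(c-a)\wedge(b-c)\,d\omega(c).$$
A *staircase* consists of endpoints $0\le a_1<b_1\le a_2<\dots<b_K\le1$ and masses $m_k\ge0$ with $\sum_k m_k\le1$. Its *value* is $\sum_k m_kJ(a_k,b_k)$. It has margin $h$ if every endpoint is at distance at least $h$ from $\omega$-almost every $c$. The two quantities of interest are the following.

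- $\Psi_n(\omega,h)$ is the supremum of the values of the staircases with margin $h$ for which some shattered chain satisfies $n\,m_k\mathrm{He}^2(a_k,b_k)\le|S_k|$ for all $k$.
- $\Phi_\omega(t)$ is the supremum of the values of the staircases with $m_k\mathrm{He}^2(a_k,b_k)\le t$ for all $k$.

We write $\Psi:=\Psi_n(\omega,0)$. Every block has at most $V$ points, so $\Psi\le\Phi_\omega(t)$.

**Arcsine Parameterization.** We write $c=p(z):=\sin^2(\pi z/2)$ and call $z\in[0,1]$ the *level* of $c$. We also regard $\omega$ as a measure on levels. Let $\zeta(x)$ be the level of $\eta(x)$, and let $s=s(z):=z\wedge(1-z)$. Then $\sqrt{c\bar c}\asymp s$. From $\sin^2\alpha-\sin^2\beta=\sin(\alpha-\beta)\sin(\alpha+\beta)$ we get

$$|p(y)-p(z)|\asymp|y-z|\,\big(s(z)+|y-z|\big).\tag{2}$$

Since $\mathrm{He}^2(p(y),p(z))=4\sin^2(\pi|y-z|/4)$, we also have

$$2|y-z|^2\le \mathrm{He}^2(p(y),p(z))\le3|y-z|^2.\tag{3}$$

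For an interval of levels $I=[y_1,y_2]$ put $J(I):=J(p(y_1),p(y_2))$. If $Q\subseteq I$ is at distance at least $\rho$ from both ends of $I$, then (2) gives

$$J(I)\gtrsim\rho\int_Q s\,d\omega.\tag{4}$$

## 3 Hardness of Classification under a Cost Measure

### 3.1 Minimax Lower Bounds

We use the method of Assouad (1983), with one hypercube on each step of a staircase. Staircase constructions are classical for monotone functions (Birgé, 1987), and hypercubes for general losses appear in Audibert (2009).

**Theorem 1.** *For every cost measure $\omega$ and every $h\ge0$ for which a staircase with margin $h$ exists,*
$$\underline{\mathcal R}^\star_n(\omega,h)\ \ge\ \tfrac1{32}\,\Psi_n(\omega,h).$$
*The bound remains true if the supremum is restricted to parameters for which every $c\in(0,1)$ is well specified.*

*Proof.* Fix a staircase and a chain as in the definition of $\Psi_n(\omega,h)$. We may assume $|S|\ge2$, because a single point can be replaced by a shattered pair.

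**Construction of the marginal distribution.** For $x\in S_k$ put $p_x:=m_k/|S_k|$ and $J_x:=J(a_k,b_k)$. Let $x_0$ minimize $p_xJ_x$. Give mass $p_x$ to every $x\ne x_0$ and the remaining mass to $x_0$. Then $\sum_{x\ne x_0}p_xJ_x$ is at least half the value of the staircase.

**Construction of the conditional distribution.** For $\xi\in\{0,1\}^S$ and $x\in S_k$, let $\eta_\xi(x)=b_k$ if $\xi_x=1$, and $\eta_\xi(x)=a_k$ otherwise. Every set $\{x\in S:\eta_\xi(x)\ge c\}$ has the form $T\cup S_{k+1}\cup\dots\cup S_K$ with $T\subseteq S_k$. So every $c$ is well specified. The margin condition holds by the choice of the endpoints.

**Applying Assouad's method.** Take $x\in S_k\setminus\{x_0\}$, and let $P_0,P_1$ be the laws of one example under two vectors $\xi$ that differ only at $x$. Their Hellinger affinity is $1-\frac12p_x\mathrm{He}^2(a_k,b_k)\ge1-\frac1{2n}$. Le Cam's inequality gives
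$$\int dP_0^n\wedge dP_1^n\ \ge\ \tfrac12\big(1-\tfrac1{2n}\big)^{2n}\ \ge\ \tfrac18 .$$
Let $c\in(a_k,b_k)$. Putting $x$ in $A_c$ costs $p_x(c-a_k)$ when $\xi_x=0$, and leaving it out costs $p_x(b_k-c)$ when $\xi_x=1$. For uniform $\xi$, the point $x$ therefore contributes at least $\frac1{16}p_x\big((c-a_k)\wedge(b_k-c)\big)$ to the expected regret at $c$. Integrate over $c$ and sum over $x\neq x_0$. ∎

A chain with one block already improves (1).

**Corollary 2.** *For $c\in(0,1)$ and $h\in[0,c_*]$,*
$$\underline{\mathcal R}^\star_n(\delta_c,h)\ \ge\ \frac1{128}\min\Big\{c_*,\ \sqrt{\frac{c_*V}{n}},\ \frac{c_*V}{nh}\Big\}.$$

*Proof.* Take a shattered set of size $V$ and the endpoints $c\pm g$, where $g:=h\vee(c_*\wedge\sqrt{c_*t})$. Then $J=g$ and $\mathrm{He}^2\le2g^2/c+2g^2/\bar c\le4g^2/c_*$. The mass $1\wedge\frac{c_*t}{4g^2}$ is allowed, and it gives the value $g\wedge\frac{c_*t}{4g}$. ∎

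Up to constants this bound is never below (1). It exceeds (1) by the factor $1/c_*$ once $n\ge V/c_*$.

### 3.2 Regret at a Single Cost

If $n<16V$, the constant score $1/2$ has $\Delta_\omega\le\int c_*\,d\omega=J(0,1)\le32\Psi$. This proves Theorems 7 and 8 below in that case. From now on we assume $\tau\le1/4$.

**The algorithm.** Take $15$ disjoint subsamples of size $\lfloor n/15\rfloor$. For $c=p(z)$ define $\hat A_c$ as follows.

- If $z<\tau$, let $\hat A_c=\mathcal X$. If $z>1-\tau$, let $\hat A_c=\emptyset$.
- Otherwise, on each subsample choose $A\in\mathcal F$ that maximizes the empirical mean of $(Y-c)\mathbf 1_A(X)$. Let $\hat A_c$ be the majority vote of these $15$ sets.

At levels with $s<\tau$ the regret is at most $c_*$. Since $p(2\tau)\ge2p(\tau)$, two staircases with one step of mass $1/12$ give

$$\int_{\{s<\tau\}}c_*\,d\omega\ \le\ J([0,2\tau])+J([1-2\tau,1])\ \le\ 24\Psi.\tag{5}$$

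For the other levels we need a localized VC bound, proved in the Appendix. Here $P$ is the law of an example and $\hat P$ is the empirical law of one subsample.

**Lemma 3.** *Let $\mathcal D$ be a class of VC dimension at most $V$ with $\emptyset\in\mathcal D$. Let $Z=Z(X,Y)\in[-1,1]$ satisfy $\gamma:=\mathbb E[Z\mid X]\ge0$ on a set $B$. Put $W(B):=\sup_{D\in\mathcal D}(\frac12P-\hat P)Z\mathbf 1_{D\cap B}$.*

*(a) $\mathbb EW(B)\lesssim\sqrt{t\,PZ^2\mathbf 1_B}+t$.*

*(b) If $\mathbb E[Z^2\mid X]\le v\gamma$ on $B$ for some $v\ge1$, then $\mathbb EW(B)\lesssim vt\log\big(e+P\gamma\mathbf 1_B/(vt)\big)$.*

The next lemma assigns a resolution $r(z)$ to each level. The resolution is small where the law of $\zeta(X)$ is concentrated, so it cannot be small at many levels.

**Lemma 4.** *For every $\theta$ there is a positive $1$-Lipschitz function $r$ on $[0,1]$ such that*

*(a) $t\int_0^1r^{-3}dz\le28$;*

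*(b) $M(|\zeta-z|\le R)\le4tR^2/r(z)^4$ whenever $R\ge r(z)$;*

*(c) $r\le2\sqrt{\tau s}\le2s$ wherever $s\ge\tau$.*

*Proof.* Let $\mu$ be the law of $\zeta(X)$ plus unit masses at $0$ and $1$. Define $r=r(z)$ by
$$\int\frac{r^4}{(r+|z-y|)^2}\,d\mu(y)=t .$$
The left side increases continuously from $0$ to $\infty$ in $r$, so the solution exists and is unique. Part (b) is immediate. The mass at the nearer endpoint gives $r^2\le\tau(r+s)$. Hence $r\le\tau+\sqrt{\tau s}$, which gives (c).

Let $d=|z-y|$. If $r'\ge r(y)$ and $r'^2\ge r(y)(r'+d)$, then
$$\frac{r'^2}{r'+d+x}\ \ge\ \frac{r(y)^2}{r(y)+x}\qquad\text{for all }x\ge0,$$
and so $r(z)\le r'$. Both $r'=r(y)+d$ and $r'=r(y)+\sqrt{r(y)d}$ qualify. The first choice shows that $r$ is $1$-Lipschitz, whence $r(z)+d\ge r(y)\vee d$. With the second choice we obtain
$$t\int_0^1\frac{dz}{r^3}=\iint\frac{r(z)\,dz\,d\mu(y)}{(r(z)+|z-y|)^2}\le\int2\int_0^\infty\frac{r(y)+\sqrt{r(y)x}}{(r(y)\vee x)^2}\,dx\,d\mu(y)=3\cdot\frac{28}3 .$$
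This is (a). ∎

The following proof removes a logarithm by splitting $\mathcal X$ according to the error probability of one minimizer. That idea is due to Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy (2024), who used it in the noiseless case.

**Lemma 5.** *Let $r$ be as in Lemma 4. If $c=p(z)$ is well specified and $s(z)\ge\tau$, then*
$$\big(\mathbb E\,\Delta_c(\hat A_c)^3\big)^{1/3}\lesssim t\,s(z)/r(z).$$

*Proof.* We treat $z\le1/2$; the other case follows by exchanging the labels. Put $\varepsilon:=ts/r$. By Lemma 4(c), $\varepsilon\ge\frac t2\sqrt{s/\tau}\ge\frac t2$.

Change $A_c^\star$ on a null set so that it lies in $\mathcal F$, and let $\mathcal D:=\{A\triangle A^\star_c:A\in\mathcal F\}$. Let $Z:=Y-c$ on $A_c^\star$ and $Z:=c-Y$ elsewhere. Then $\gamma=|\eta-c|$. Put $d\nu:=\gamma\,dM$ and $\rho:=|\zeta-z|$. By (2),
$$\gamma\asymp\rho(s+\rho),\qquad \mathbb E[Z^2\mid X]=\eta\bar\eta+\gamma^2\lesssim(s+\rho)^2 .$$
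Let $D_1,\dots,D_{15}\in\mathcal D$ correspond to the $15$ minimizers, and let $\hat P$ refer to the first subsample. Then $\hat PZ\mathbf 1_{D_1}\le0$.

**Near points.** Let $B_0:=\{\rho\le2s\}$. Lemmas 3(a) and 4(b) give $\mathbb EW(\{\rho\le r\})\lesssim\varepsilon$. On a nonempty shell $B=B_0\cap\{2^{j-1}r<\rho\le2^jr\}$ with $j\ge1$, Lemma 3(b) applies with $v\asymp s/(2^jr)$. Lemma 4(b) gives $\nu(B)/(vt)\lesssim16^j$, so $\mathbb EW(B)\lesssim j2^{-j}\varepsilon$. Since $W$ is subadditive over disjoint sets, $\mathbb EW(B_0)\lesssim\varepsilon$.

**Far points.** Let $B_\infty:=\{\rho>2s\}=\{\zeta>3z\}$. For $B\subseteq B_\infty$, Lemma 3(b) with $v\asymp1$ gives

$$\mathbb EW(B)\lesssim t\log(e+\nu(B)/t).\tag{6}$$

We also bound $U(B):=\sup_{D\in\mathcal D}(-\hat PZ\mathbf 1_{D\cap B})$. On $B_\infty$ we have $Z=Y-c$ and $\eta>p(3z)\ge4c$. Split $B$ into the parts where $2^{k+1}c<\eta\le2^{k+2}c$, for $k\ge1$. On the $k$th part, $Z_k:=Y-2^kc$ satisfies the hypothesis of Lemma 3(b) with $v=4$, and $-Z\le-2^{-k}Z_k$. Hence

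$$\mathbb EU(B)\lesssim\sum_{k\ge1}2^{-k}t\log(e+2^kc/t)\lesssim t\log(e+s^2/t)\lesssim\varepsilon.\tag{7}$$

**Two minimizers.** For every fixed $B\subseteq B_\infty$, the inequality $\hat PZ\mathbf 1_{D_1}\le0$ implies

$$\tfrac12\nu\big(D_1\cap(B_0\cup B)\big)\le W(B_0)+W(B)+U(B_\infty\setminus B).\tag{8}$$

Taking $B=\emptyset$ shows that $\mathbb E\nu(D_1\cap B_0)\lesssim\varepsilon$.

Let $\pi(x):=\mathbb P[x\in D_1]$. For $k\ge0$ take $B=B_\infty\cap\{2^{-k-1}<\pi\le2^{-k}\}$ and put $\alpha_k:=\int_B\pi\,d\nu=\mathbb E\nu(D_1\cap B)$. Then $\nu(B)\le2^{k+1}\alpha_k$, and (6)–(8) give
$$\alpha_k\lesssim\varepsilon+t\log(e+2^{k+1}\alpha_k/t).$$
This forces $\alpha_k\lesssim\varepsilon+(k+1)t$. By independence,
$$\mathbb E\nu(D_1\cap D_2)=\int\pi^2d\nu\lesssim\varepsilon+\sum_{k\ge0}2^{-k}\alpha_k\lesssim\varepsilon .$$

**The majority vote.** The quantity $\nu(D_1\cap\dots\cap D_8)$ is at most the minimum of four independent copies of $\nu(D_1\cap D_2)$. By Markov's inequality it exceeds $x$ with probability at most $(C\varepsilon/x)^4$. Its third moment is therefore $O(\varepsilon^3)$. Finally, $\hat A_c\triangle A_c^\star$ is the union of $\binom{15}8$ such intersections. ∎

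### 3.3 Minimax Upper Bounds

We first turn a resolution function into staircases.

**Lemma 6.** *If $r$ is any positive $1$-Lipschitz function on $[0,1]$ and $H:=1+t\int_0^1r^{-3}dz$, then*
$$\int_{\{s\ge\tau\}}\frac{ts}{r}\,d\omega\ \lesssim\ H\,\Phi_\omega(t).$$

*Proof.* Replace $r$ by $r\wedge(\tau+s)$. The left side does not decrease, and now $t\int r^{-3}\le H$ and $r\le2s$ on $[\tau,1-\tau]$.

Let $z_0:=\tau$. While $z_k\le1-\tau$, put
$$r_k:=r(z_k),\qquad z_{k+1}:=z_k+r_k/8,\qquad I_k:=[z_k-r_k/4,\ z_k+r_k/4]\subseteq[0,1].$$
On $[z_k,z_{k+1})$ we have $r\asymp r_k$. Thus $\sum_kt/r_k^2\lesssim H$, and by (4) the integral is at most $C\sum_k(t/r_k^2)J(I_k)$.

Suppose that $k<l$ and $I_k$ meets $I_l$. The Lipschitz property gives $z_l-z_k\le2r_k/3$. Every step between $z_k$ and $z_l$ then has length at least $r_k/24$, so $l-k\le16$. Hence the intervals in one residue class modulo $17$ are disjoint. By (3), with masses $t/(CHr_k^2)$ they form a staircase allowed in $\Phi_\omega(t)$. Sum over the $17$ classes. ∎

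**Theorem 7.** *For every cost measure $\omega$ and every $\theta\in\Theta_{\omega,0}$, the algorithm of Section 3.2 satisfies*
$$\mathbb E\,\Delta_\omega\ \lesssim\ \min\big\{\Phi_\omega(V/n),\ \Psi_n(\omega,0)\log^8(en)\big\}.$$

*Proof.* The first bound follows from (5) and Lemmas 4(a), 5 and 6. For the second, we show that large regret at many levels forces a large shattered chain.

**Reduction to packings.** Fix a well specified level $z$ with $s\ge\tau$, and keep the notation from the proof of Lemma 5. Let $\mathcal Q:=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. For $\epsilon,\beta\in\mathcal Q$, let $N(\epsilon,\beta)$ be the largest size of a subset of $\mathcal D_\epsilon:=\{D\in\mathcal D:\nu(D)\le\epsilon\}$ whose members satisfy $M(D\triangle D')>\beta$ pairwise. Haussler's bound (see the Appendix) gives $\log N(\epsilon,\beta)\lesssim VL$.

Chain through such largest subsets, using $\{\emptyset\}$ whenever $N(\epsilon,\beta)=1$. There are at most $N(\epsilon,\beta)^2$ links $(D,D')$ between the scales $2\beta$ and $\beta$, and they vanish if $N(\epsilon,\beta)=1$. Each function $Z\mathbf 1_{B_0}(\mathbf 1_D-\mathbf 1_{D'})$ has variance $O(s^2\beta)$. Apply Bernstein's inequality and a union bound to all links.

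At the finest scale the remaining symmetric differences have mass at most $1/n$. By the relative VC inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-1/n$ they all have empirical mass $O(tL)$. Altogether, with probability at least $1-2/n$, for all $\epsilon\in\mathcal Q$ and $D\in\mathcal D_\epsilon$,

$$(P-\hat P)Z\mathbf 1_{D\cap B_0}\ \lesssim\ tL^2+L^{3/2}\max_{\beta\in\mathcal Q}s\sqrt{\beta\log N(\epsilon,\beta)/n}.\tag{9}$$

We also have $\frac12\nu(D_1)\le(P-\hat P)Z\mathbf 1_{D_1\cap B_0}+W(B_\infty)$, and $\mathbb EW(B_\infty)\lesssim tL$ by (6). Apply (9) with the least $\epsilon\in\mathcal Q$ such that $\nu(D_1)\le\epsilon$. Then either $\epsilon\lesssim tL^2+W(B_\infty)$, or some $\beta\in\mathcal Q$ satisfies
$$\log N(\epsilon,\beta)\ \ge\ \frac{n\epsilon^2}{C_1L^3s^2\beta},$$
where $C_1\ge1$ is absolute.

In the second case let $u$ be the power of two with $u\le\epsilon/(s\beta)<2u$. Then $n\beta u^2/(C_1L^3)\le\log N(\epsilon,\beta)\lesssim VL$, so $\epsilon\lesssim tL^4s/u$. Thus either $\epsilon\lesssim tL^4$, or $u\le s/4$. In the latter case $u\in\mathcal Q$, because $u\ge\epsilon$.

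Say that $z$ has *type* $(\beta,u)$ if $u\le s/4$ and $\mathcal D$ contains
$$N:=\big\lceil\exp\big(n\beta u^2/(C_1L^3)\big)\big\rceil\ \ge\ 2$$
sets with $\nu(D)\le2s\beta u$ and pairwise distances greater than $\beta$. Since $\Delta_c(\hat A_c)\le\sum_i\nu(D_i)$, we have shown that

$$\mathbb E\Delta_c(\hat A_c)\ \lesssim\ tL^4+\sum_{\beta,u\in\mathcal Q}s\beta u\,\mathbf 1[z\text{ has type }(\beta,u)].\tag{10}$$

Consider the first term. For $\tau\le x\le1/2$, use the single interval $[0,4x\wedge1]$ with mass $t/(48x^2)$. By (3) and (4), $t\,\omega([x,2x\wedge\frac12])\lesssim\Psi$. The same holds for the mirror image. Summing over dyadic ranges gives $tL^4\omega(\{s\ge\tau\})\lesssim L^5\Psi$.

There are $O(L^2)$ types. By (5), it remains to show that each type contributes $O(L^6\Psi)$ to the integral of (10).

**Selection of levels.** Fix $(\beta,u)$ and cut $[0,1]$ into cells of length $u$. In each cell that contains a level of this type, choose one such level $z$ and put $I_z:=[z-2u,z+2u]\subseteq[0,1]$. By (4), the type contributes at most $C\beta\sum_zJ(I_z)$.

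There are at most $2n$ cells. So the terms smaller than $1/(4n)$ times the largest make up at most half of the sum, and we discard them. Group the others by the dyadic order of $J(I_z)$ and by the cell index modulo $2\Lambda+2$. Here $\Lambda:=\lceil C_2L\rceil$, and $C_2$ is a large absolute constant. There are $O(L^2)$ groups. The best group gives levels $z_1<\dots<z_K$, more than $2\Lambda u$ apart, and a number $J_0\le\min_kJ(I_{z_k})$ with

$$\beta\sum_zJ(I_z)\ \lesssim\ L^2\beta KJ_0.\tag{11}$$

**Construction of a shattered chain.** The regions $\mathcal X_k:=\{|\zeta-z_k|\le\Lambda u\}$ are disjoint. Let $\mathcal D^k$ be the family of $N$ sets that witnesses the type of $z_k$. Outside $\mathcal X_k$ we have $|\eta-p(z_k)|\gtrsim s(z_k)\Lambda u$. So every $D\in\mathcal D^k$ satisfies
$$M(D\setminus\mathcal X_k)\le C\beta/\Lambda\le\beta/4 .$$
Any two members of $\mathcal D^k$ therefore differ on mass at least $\beta/2$ inside $\mathcal X_k$. In particular $K\beta\le2$.

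Draw $l:=\lceil12\beta^{-1}\log N\rceil$ independent points from $M$. Note that $\log(l+1)\lesssim L$, and put $\lambda:=\log N/\log(l+1)$. Call the drawn points in $D\setminus\mathcal X_k$ the *strays* of $D\in\mathcal D^k$. Their expected number is $O(\Lambda^{-1}\log N)$, which is at most $\lambda/1000$ when $C_2$ is large enough. Call $k$ *successful* if both of the following hold.

- The members of $\mathcal D^k$ have distinct traces on the drawn points in $\mathcal X_k$. This fails with probability at most $\frac12N^2e^{-l\beta/2}\le1/32$.
- At least $0.9N$ members of $\mathcal D^k$ have at most $\lambda/10$ strays. By Markov's inequality, applied twice, this fails with probability at most $1/10$.

So we can fix a draw with $K'\ge K/2$ successful indices. We can also take it to avoid the null sets on which the $K$ Bayes classifiers were changed.

Let $k$ be successful. There are at most $(l+1)^{\lambda/10}=N^{1/10}$ possible stray sets of size at most $\lambda/10$. Hence at least $0.9N^{9/10}\ge\sqrt N$ members of $\mathcal D^k$ share one such stray set $R_k$. By Sauer's lemma these members shatter a set $S_k\subseteq\mathcal X_k$ of drawn points with $|S_k|\ge\lambda/2$.

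Delete $\bigcup_jR_j$ from all the sets $S_k$ and drop the empty ones. Their union $S$ still satisfies
$$|S|\ge K'(\lambda/2-\lambda/10)\ge K\lambda/5\gtrsim Kn\beta u^2/L^4 .$$
A member of $\mathcal D^k$ with stray set $R_k$ misses $S\setminus S_k$. The corresponding member of $\mathcal F$ therefore agrees with $\{\zeta\ge z_k\}$ on $S\setminus S_k$. That is, it contains the later blocks and misses the earlier ones. So the blocks form a shattered chain.

**Construction of the staircase.** Give the interval $I_{z_k}$ the mass $|S_k|\min\{1/|S|,\ 1/(48nu^2)\}$. By (3) this staircase is allowed in $\Psi$. Using $K\beta\le2$, we get
$$\Psi\ \ge\ J_0\min\{1,\ |S|/(48nu^2)\}\ \gtrsim\ \beta KJ_0/L^4 .$$
Together with (11), this completes the proof. ∎

## 4 Class Probability Estimation

The sets $\hat A_c$ need not be nested. Combining classifiers for different costs into a probability estimate goes back to Langford and Zadrozny (2005). We need a combination that does not depend on $\omega$. Let $\hat\zeta(x)$ be the smallest maximizer of
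$$y\mapsto\int_0^y\big(2\cdot\mathbf 1[x\in\hat A_{p(z)}]-1\big)\,dz,\qquad y\in[0,1],$$
and put $\hat\eta:=p(\hat\zeta)$. By construction $\tau\le\hat\zeta\le1-\tau$.

**Theorem 8.** *If Lebesgue-almost every $c$ is well specified, then*
$$\mathbb E\ \sup_\omega\ \frac{\Delta_\omega(\hat\eta)}{\Phi_\omega(V/n)}\ \lesssim\ 1,$$
*where the supremum is over all cost measures.*

*Proof.* For $c=p(z)$ define
$$\varphi(x,z):=\frac{|\eta(x)-c|}{\sqrt{c\bar c}},\qquad G(z):=\frac{\Delta_c(\hat A_c)}{\sqrt{c\bar c}},\qquad \hat G(z):=\frac{\Delta_c(\{\hat\eta\ge c\})}{\sqrt{c\bar c}} .$$
Norms refer to Lebesgue measure on the levels. Where $s<\tau$ we have $G\lesssim s$. So Lemmas 4(a) and 5 give $\mathbb E\|G\|_3^3\lesssim t^2$. It therefore suffices to prove two deterministic inequalities:

$$\|\hat G\|_3\lesssim\|G\|_3,\qquad\quad \Delta_\omega(\hat\eta)\lesssim\big(1+t^{-2}\|\hat G\|_3^3\big)\,\Phi_\omega(t).\tag{12}$$

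Let $T_x$ be the open interval between $\zeta(x)$ and $\hat\zeta(x)$. Apart from its endpoints, $T_x$ is the set of levels at which $\hat\eta$ misclassifies $x$.

**The first inequality.** Let $e(x,z)$ indicate that $x\in\hat A_{p(z)}\triangle A^\star_{p(z)}$. Let $I\subseteq T_x$ be an interval with endpoint $\hat\zeta(x)$. Because $\hat\zeta(x)$ is a maximizer, $e(x,\cdot)=1$ on at least half of $I$. Take $w\ge0$ and let $w^*$ be its uncentred Hardy–Littlewood maximal function. Then
$$\int_Iw\,dz\le2\int_Ie(x,z)\,w^*(z)\,dz .$$
The function $(c-\eta)/\sqrt{c\bar c}$ increases in $c$, since its derivative has the sign of $c\bar\eta+\bar c\eta$. Hence the superlevel sets of $\varphi(x,\cdot)$ in $T_x$ are intervals of the above kind. Integrating over these sets, and then over $x$, gives
$$\int\hat Gw\,dz\le2\int Gw^*dz\lesssim\|G\|_3\|w\|_{3/2}.$$
The last step uses Hölder's inequality and the maximal inequality in $L^{3/2}$. Duality gives the first inequality in (12).

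**A covering.** Consider the levels $y$ with $s(y)\ge\tau$ and $\hat G(y)\ge2t/s(y)$. For these put $\varrho(y):=t/\hat G(y)$ and $I(y):=[y-\varrho(y),y+\varrho(y)]$. Then $t\tau\le\varrho(y)\le s(y)/2$.

Select $y_1,y_2,\dots$ greedily. Each $y_k$ is chosen among the levels whose interval misses those already selected, with radius $\varrho_k$ at most twice the infimum of the available radii. The process stops after finitely many steps. Write $I_k:=I(y_k)$. Every $I(y)$ meets some $I_k$ with $\varrho_k\le2\varrho(y)$, and then $\varrho_k+|y-y_k|\le5\varrho(y)$. So the $1$-Lipschitz function
$$\tilde r(z):=(\tau+s(z))\wedge\min_k\big(\varrho_k+|z-y_k|\big)$$
satisfies $\hat G\le5t/\tilde r$ on all of $\{s\ge\tau\}$. It also satisfies $t\int\tilde r^{-3}\le1+\sum_kt/\varrho_k^2$.

**The second inequality.** By (2), $\varphi(x,z)\asymp\rho(1+\rho/s(z))$ with $\rho=|\zeta(x)-z|$. Suppose that $\hat\eta$ misclassifies $x$ at level $y_k$.

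- If $\zeta(x)\in I_k$, then $\varphi(x,y_k)\lesssim\varrho_k$.
- Otherwise $T_x$ contains the open interval of length $\varrho_k/2$ that leads from $y_k$ towards $\zeta(x)$. On that interval $\varphi(x,z)\gtrsim\varphi(x,y_k)$.

Integrating over $x$ gives
$$\frac t{\varrho_k}=\hat G(y_k)\ \lesssim\ \varrho_kM(\zeta\in I_k)+\frac1{\varrho_k}\int_{I_k}\hat G\,dz .$$
If the first term is the larger, then $t/\varrho_k^2\lesssim M(\zeta\in I_k)$. Otherwise Hölder's inequality gives $t/\varrho_k^2\lesssim t^{-2}\int_{I_k}\hat G^3dz$. The $I_k$ are disjoint, so $\sum_kt/\varrho_k^2\lesssim1+t^{-2}\|\hat G\|_3^3$.

Now Lemma 6, applied to $\tilde r$, bounds the regret on $\{s\ge\tau\}$. On $\{s<\tau\}$ the regret of $\hat\eta$ is at most $c_*$, and (5) applies. This proves (12). ∎

## 5 Examples

**Corollary 9.** *Suppose that $\mathcal F$ has arbitrarily long shattered chains whose blocks all have $d$ points. Then, for every $\omega$ and every $n\ge V$,*
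$$\frac d{32V}\,\Phi_\omega(V/n)\ \le\ \underline{\mathcal R}^\star_n(\omega,0)\ \lesssim\ \Phi_\omega(V/n).$$
*In particular, $\underline{\mathcal R}^\star_n(\omega,0)\asymp\Phi_\omega(V/n)$ for halfspaces and for axis-parallel boxes in every dimension.*

*Proof.* If a staircase is allowed in $\Phi_\omega(V/n)$, multiplying its masses by $d/V$ makes it allowed in $\Psi$. Now apply Theorems 1 and 7.

For halfspaces in $\mathbb R^d$ we have $V=d+1$. Let $S_k$ consist of $d$ affinely independent points of the hyperplane $x_1=k$. Small perturbations of $\{x_1\ge k\}$ show that these sets form a shattered chain.

For boxes in $\mathbb R^m$ we have $V=2m$. The sets $S_k=\{\pm(K+1-k)e_i:i\le m\}$ form a shattered chain with blocks of size $V$. ∎

Thus $\Phi_\omega(V/n)$ is the worst-case rate over all classes of dimension $V$. We compute it for three families of cost measures.

**Proposition 10.** *Let $t$ be sufficiently small. In (b) and (c) the constants may depend on $\omega$.*

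*(a) If $\omega=\delta_c$, then $\Phi_\omega(t)\asymp c_*\wedge\sqrt{c_*t}$.*

*(b) If $d\omega=(c\bar c)^{-a}dc$ with $a<2$, then*
$$\Phi_\omega(t)\asymp\begin{cases}t^{2/3},&a<4/3,\\ (t\log(1/t))^{2/3},&a=4/3,\\ t^{2-a},&a>4/3.\end{cases}$$

*(c) Let $\omega$ have compact support in $(0,1)$, and let $\alpha\in[0,1]$. If $\omega([c-\rho,c+\rho])\asymp\rho^\alpha$ for all $c$ in the support and all $0<\rho\le1$, then $\Phi_\omega(t)\asymp t^{(1+\alpha)/(2+\alpha)}$.*

*Proof.* Consider a staircase allowed in $\Phi_\omega(t)$, with open level intervals $I_k$. By (3), $m_k|I_k|^2\le t$. Apply (2) to the endpoint of $I_k$ on the side of the nearer boundary of $[0,1]$. This shows that the value is at most a constant times

$$\sum_km_k\int_{I_k}s\,(s\wedge|I_k|)\,d\omega.\tag{13}$$

(a) At most one term of (13) is nonzero, and it is at most $s^2\wedge s\sqrt t$. The staircase in Corollary 2 gives the lower bound.

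(b) Here $d\omega\asymp s^{1-2a}dz$. The levels with $s<\tau$ contribute $O(t^{2-a})$ to (13). Put $H_k:=\int_{I_k\cap\{s\ge\tau\}}s^{3-3a}dz$. By two uses of Hölder's inequality, the other levels contribute at most a constant times
$$\sum_km_k|I_k|^{4/3}H_k^{2/3}\le t^{2/3}\sum_km_k^{1/3}H_k^{2/3}\le t^{2/3}\Big(\int_{\{s\ge\tau\}}s^{3-3a}dz\Big)^{2/3}.$$
This gives the three upper bounds. For the lower bounds, use Lemma 6 with $r=t^{1/3}$ if $a<4/3$, and with $r=\big(t\log(1/t)(\sqrt\tau+s)\big)^{1/3}$ if $a=4/3$. If $a>4/3$, use (5).

(c) Put $\rho_0:=t^{1/(2+\alpha)}$. For every $\rho$ the support has a $\rho$-net of size $O(\rho^{-\alpha})$. Intervals shorter than $\rho_0$ contribute $O(\rho_0^{1+\alpha})$ to (13). Only $O(\rho^{-\alpha})$ intervals with length in $[\rho,2\rho)$ meet the support, and together they contribute $O(t/\rho)$. Summing over $\rho=2^j\rho_0$ gives $O(t/\rho_0)$. For the lower bound, use Lemma 6 with $r(z)$ equal to $\rho_0$ plus the distance from $z$ to such a $\rho_0$-net. ∎

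For halfspaces, the square and log losses therefore have rate $(V/n)^{2/3}$, and the boosting loss has rate $\sqrt{V/n}$. The single score of Theorem 8 attains all three. It also satisfies $\mathbb E\sup_c\Delta_c/\sqrt{c\bar c}\lesssim\sqrt{V/n}$.

In contrast, let $\mathcal F$ consist of all subsets of a $V$-point domain. Every chain then has at most $V$ points. For the square loss $J\lesssim\mathrm{He}^2$, so $\Psi\lesssim V/n$. By Theorem 7, two classes with the same VC dimension can have polynomially different rates.

## 6 Conclusion

Shattered chains play the role for a general cost measure that shattered sets play for a single cost. They give a lower bound at every margin. At zero margin they determine the minimax risk of every VC class up to a polylogarithmic factor, and that of the hardest classes up to absolute constants. The following questions remain open.

- What is the smallest power of $\log n$ that can be used in Theorem 7?
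- What is the minimax rate for a general cost measure when $h>0$?
- Can one score attain the class-dependent rate $\Psi_n(\omega,0)$, up to logarithms, for all $\omega$ at once?

## 7 Appendix

### 7.1 Proof of Lemma 3

We use three published results. Below, $m=\lfloor n/15\rfloor$, and $\mathrm{Rad}(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i\le m}\epsilon_ig(X_i,Y_i)$ with independent random signs $\epsilon_i$.

1. **Haussler (1995).** Let $Q$ be a probability measure and $0<\beta\le1$. A class of VC dimension $V$ contains at most $e(V+1)(2e/\beta)^V$ sets at pairwise distances $Q(D\triangle D')\ge\beta$.

2. **Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1).** Let $\mathcal G$ have an envelope $F\le1$. Suppose that for every finitely supported $Q$ and $0<\beta\le1$, its $L^2(Q)$ covering number at radius $\beta\|F\|_{Q,2}$ is at most $(A/\beta)^d$, where $A\ge e$ and $d\ge1$. If $\sup_gPg^2\le\sigma^2\le PF^2$, then
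$$\mathrm{Rad}(\mathcal G)\lesssim\sigma\sqrt{d\ell/m}+d\ell/m,\qquad \ell:=\log(A\|F\|_{P,2}/\sigma).$$
This is their bound applied to the functions $\epsilon g$.

3. **Bartlett, Bousquet and Mendelson (2005, Theorem 3.3).** Suppose that $|g|\le1$ and $\mathrm{Var}\,g\le vPg$ for all $g\in\mathcal G$. Suppose also that $v\,\mathrm{Rad}(\{g:vPg\le y\})\le\sqrt{y^*y}$ for all $y\ge y^*$. Then, with probability at least $1-e^{-x}$, every $g\in\mathcal G$ satisfies
$$Pg\le2\hat Pg+1408\,y^*/v+x(22+52v)/m .$$

Take $\mathcal G:=\{Z\mathbf 1_{D\cap B}:D\in\mathcal D\}$ and $F:=|Z|\mathbf 1_B$. We may assume $PF^2>0$. Result 1, applied to the measure proportional to $F^2dQ$, gives the covering condition of result 2 with $d=2V$ and an absolute constant $A$.

Since $Pg\ge0$ on $\mathcal G$, symmetrization gives $\mathbb EW(B)\le2\,\mathrm{Rad}(\mathcal G)$. Result 2 with $\sigma^2=PF^2$ now proves (a).

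For (b), put $\ell_0:=\log(e+P\gamma\mathbf 1_B/(vt))$. We have $Pg^2\le vPg$ and $PF^2\le vP\gamma\mathbf 1_B$. For $y\ge v^2t\ell_0$, apply result 2 to $\{g:vPg\le y\}$ with $\sigma^2=y\wedge PF^2$. Then $\ell\lesssim\ell_0$, so
$$v\,\mathrm{Rad}(\{g:vPg\le y\})\lesssim v\big(\sqrt{yt\ell_0}+t\ell_0\big)\lesssim v\sqrt{yt\ell_0}.$$
Thus result 3 applies with $y^*=Cv^2t\ell_0$. Integrating its tail bound gives $\mathbb EW(B)\lesssim vt\ell_0$. ∎
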